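# When Does Fractional Weighting Avoid the Inverse Problem? Identification and Minimax Rates with Selectively Missing Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression when the covariates are observed with probability $G(a(Y)+b(X))$, where $a$ and $b$ are unknown, and an instrument is excluded from selection. Breunig and Haan (2021) argue that fractional probability weighting frees the regression function from the resulting ill-posed inverse problem. We determine when this is true. The answer separates the exponential link, which makes selection multiplicative, from every other smooth link. With one noisy index as the instrument for several covariates, the regression function is identified if and only if the link is exponential. Under mild ill-posedness we obtain the exact minimax rate for each link, with the operator unknown. For an $\alpha$-smooth regression on $d$ covariates, the exponential link preserves the complete-data rate for exactly $\alpha+d$ more degrees of ill-posedness than any other link. With a Gaussian copula instrument, which is severely ill-posed, the exponential link gives a polynomial rate, and the complete-data rate when the correlation is high. Logit, probit and all other links give logarithmic rates at best. Our lower bounds also show that the rate theorem of Breunig and Haan does not hold as stated.

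*Keywords:* missing not at random, shadow variable, partial completeness, fractional probability weighting, ill-posed inverse problem, minimax rate.

## 1 Introduction

Whether a survey participant reports her income may depend both on that income and on the outcome under study. Deleting incomplete records then biases the regression function $g(x)=\mathbb E[Y|X=x]$, and so does imputing them as if they were missing at random. A common remedy is an instrument $W$, or shadow variable, which predicts $X$ and has no direct effect on the response indicator $D$. The selection probability $\pi(y,x)=\mathbb P(D=1|Y=y,X=x)$ then solves

$$\mathbb E\big[D/\pi(Y,X)-1\,\big|\,Y,W\big]=0. \tag{1.1}$$

This is an integral equation of the first kind. Its solution is unique only under a completeness condition, and it is typically hard to estimate.

Breunig and Haan (2021), henceforth BH, observed that $g$ depends on $\pi$ only through the fractional probability weight (FPW) $\mathbb P(D=1|X=x)/\pi(y,x)$. Any factor of $\pi$ that depends on $x$ alone cancels from this ratio. They use the cancellation to replace completeness by *partial completeness*, which they motivate by multiplicative and generalized additive restrictions together with $X\perp Y\,|\,W$. They also state that their estimator attains the complete-data rate, however ill-posed (1.1) may be. Recent work continues to cite the result in this form (Zuo and Yang, 2026).

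This paper establishes how much the cancellation achieves. We take $\pi(y,x)=G(a(y)+b(x))$ and do not assume $X\perp Y\,|\,W$. Let $g$ have smoothness $\alpha$, let $a$ and $b$ have smoothness $s\ge\alpha$, and let $X$ have dimension $d$. Our results are as follows, with rates given for the root mean integrated squared error.

| Instrument | Exponential link | Every other link |
|---|---|---|
| One noisy index, $d\ge2$ | $g$ is identified | $g$ is not identified |
| Ill-posed of degree $t$ | $n^{-\frac{\alpha}{2\alpha+d}}+n^{-\frac{\alpha+s}{2s+2t}}$ | $n^{-\frac{\alpha}{2\alpha+d}}+n^{-\frac{s}{2s+2t+d}}$ |
| Gaussian copula with correlation $\rho$ (discrete $Y$, $d=1$) | polynomial for every $\rho$; complete-data rate for $\rho$ near one | logarithmic at best |

The rates in the second row are exact minimax rates. In the case $s=\alpha$ considered by BH, the complete-data rate is attainable if and only if the link is exponential and $t\le\alpha+d$.

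The reason for the split is that the instrument cannot detect a rapid oscillation of $b$. Under a non-exponential link, such an oscillation changes the relative weights of different outcomes and passes into $g$ at first order. Under the exponential link it cancels. It can still combine with an oscillation of $g$ to imitate selection on the outcome, and this second-order effect sets the rate.

Our analysis connects the literature on shadow variables with that on ill-posed problems. Equation (1.1) is used by D'Haultfœuille (2010) and Breunig, Mammen and Simoni (2018) for missing outcomes, and by Yang, Wang and Ding (2019) for missing confounders. Li, Miao and Tchetgen Tchetgen (2023) identify means through a representer condition, and Bücker (2026) studies weak shadow variables. Multiplicative selection is known in machine learning as factorizable joint shift; see Tasche (2026). We know of no earlier minimax lower bound for the model of BH. The singling out of one link resembles the role of the logit in Chamberlain (2010).

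Both ill-posed exponents have precedents in instrumental regression. The exponent $s/(2s+2t+d)$ is that for the structural function (Hall and Horowitz, 2005; Chen and Reiß, 2011). The exponent $(\alpha+s)/(2s+2t)$ is that for a linear functional with a known $\alpha$-smooth representer (Breunig and Johannes, 2016). See also Florens, Johannes and Van Bellegem (2012) on partially linear models. Here the link decides which exponent governs the entire regression function. Our arguments borrow identification at infinity from Chamberlain (1986) and Andrews and Schafgans (1998), and the pairing of two perturbations from Robins et al. (2009).

Section 2 treats identification and stability. Section 3 constructs the estimators and gives minimax rates and pointwise inference. Section 4 analyzes the Gaussian instrument, and Section 5 concludes. Appendix A contains the proofs and Appendix B the auxiliary lemmas.

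## 2 Nonparametric Identification

We first describe the model. We then ask which links identify $g$ when completeness fails, and give a quantitative form of partial completeness.

### 2.1 Setup and Main Assumptions

The data are $n$ independent copies of $O=(D,Y,W,DX)$, where $X\in[0,1]^d$ and $Y\in[0,1]$. The outcome may be continuous or discrete. Accordingly, $\mu$ denotes either Lebesgue measure on $[0,1]$ or the uniform distribution on a finite subset with at least two points. Let $f$ be the density of $(Y,X)$ with respect to $d\mu\,dx$. We write $\|\cdot\|$ for the corresponding $L^2$ norm, $|\cdot|$ for the Euclidean norm, and $C^\alpha$ and $H^s$ for Hölder and Sobolev spaces. The instrument is described by the operator

$$Kq(y,x)=\mathbb E[q(Y,W)\,|\,Y=y,X=x].$$

A *link* is a $C^\infty$ function $G:I\to(0,1)$ on a nondegenerate compact interval, with $G'>0$. It is *exponential* if $\log G$ is affine. Throughout,

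$$0<\alpha\le s,\qquad s>(d+1)/2,$$

and $\Lambda$ is a sufficiently large fixed constant.

**Assumption 1 (Design).** $\Lambda^{-1}\le f\le\Lambda$, and the conditional density of $Y$ given $X$ satisfies $\sup_y\|f(y|\cdot)\|_{C^\alpha}\le\Lambda$.

Thus $g\in C^\alpha$, and the minimax rate with complete data is $n^{-\alpha/(2\alpha+d)}$. The density of $X$ need not be smooth.

**Assumption 2 (Selection).** $\mathbb P(D=1|Y,X,W)=\pi(Y,X)$, where $\pi$ belongs to

$$\Pi_G=\big\{G(a(y)+b(x)):\ \|a\|_{H^s}\le\Lambda,\ \|b\|_{H^s}\le\Lambda,\ a+b\text{ takes values in }I\big\}.$$

This combines the exclusion and positivity conditions of BH with separability. The bound $s>(d+1)/2$ is also their smoothness threshold. The exponential link arises when a record must survive two independent sources of nonresponse, one driven by $Y$ and one by $X$. It covers both missingness at random given $Y$ and selection on $X$ alone.

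### 2.2 Identification without Completeness

The complete cases reveal $K$ and the product $\pi f$. For a given $K$, we call $g$ *identified* if any two models that satisfy Assumptions 1–2 and generate the same law of $O$ have the same regression function.

**Theorem 2.1.** *Let $d\ge2$ and $W=\iota(X)+V$. Suppose that $V$ is independent of $(Y,X)$, with an arbitrary distribution, and that $\iota:[0,1]^d\to\mathbb R$ is $C^\infty$ and has a unique maximizer. Then $g$ is identified if and only if $G$ is exponential.*

Any linear index with nonzero coefficients qualifies. Completeness fails, because $W$ carries no information about the position of $X$ on a level set of $\iota$. Under multiplicative selection this does not matter. The FPW is the same function of $y$ at every $x$, up to scale, so it suffices to learn it at one point.

### 2.3 A Quantitative Form of Partial Completeness

To obtain rates we need to measure the strength of the instrument. Fix $t>0$.

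**Assumption 3 (Ill-posedness of degree at most $t$).** For each $L\ge1$ there is a known vector of functions $\psi^L(y,w)\in\mathbb R^L$ such that:

(i) $|\psi^L|^2\le\Lambda L$, and $\int K[(c'\psi^L)^2]\,d\mu\,dx\le\Lambda|c|^2$ for all $c$.

(ii) For every $F\in H^t([0,1]^d)$ there is a vector $c$ with

$$|c|\le\Lambda\|F\|_{H^t},\qquad \|K(c'\psi^L)-F\|\le\Lambda L^{-t/d}\|F\|_{H^t}.$$

The operator $K$ is otherwise unknown and may depend on $y$. Our lower bounds hold for every $K$ that also satisfies the reverse condition

$$\|Kq(y,\cdot)\|_{H^t}^2\lesssim\int K(q^2)(y,x)\,dx\qquad\text{for all }y\text{ and all bounded }q. \tag{2.1}$$

**Example 2.1.** Let $W=X+V$ modulo $2$ in each coordinate, with $V$ independent of $(Y,X)$. Suppose that the density of $V$ is bounded below and has Fourier coefficients of exact order $(1+|j|)^{-t}$. An equal mixture of the uniform density and a periodized Bessel kernel has these properties for any $t>0$. Then (2.1) holds by Parseval's identity. Assumption 3 holds with the trigonometric basis: extend $F$ to the torus, truncate its Fourier series, and divide by the multipliers of $K$. This instrument is also complete.

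Let $\phi^M$ be an orthonormal basis in $L^2(\mu)$ of the piecewise polynomials of degree at most $s$ on $M$ equal intervals. For discrete $Y$, let it be an orthonormal basis of $L^2(\mu)$. For a weight $\lambda\in(0,1]$ define

$$\Psi=\big(\psi^L(Y,W)',\ \lambda\,\phi^M(Y)'\big)'.$$

If $\pi,\tilde\pi\in\Pi_G$, the mean value theorem shows that $\pi/\tilde\pi-1$ has the form

$$\delta(y,x)=w(y,x)\{A(y)+B(x)\},\qquad w\asymp1,\qquad \|A\|_{H^s}+\|B\|_{H^s}\lesssim1. \tag{2.2}$$

For the exponential link, $\pi/\tilde\pi=w(y)B(x)$ for some $w$ and $B$. Then (2.2) holds with $A=-1/w$ and with $w$ free of $x$.

**Proposition 2.2.** *Let Assumptions 1 and 3 hold, let $\delta$ satisfy (2.2), and suppose that $|\mathbb E[\Psi\delta]|\le\varepsilon$. Put $\varepsilon_1=\varepsilon+L^{-(s+t)/d}$ and $\varepsilon_2=\varepsilon/\lambda+M^{-s}$.*

*(i) We have $\|\delta\|\lesssim L^{t/d}\varepsilon_1+\varepsilon_2$.*

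*(ii) If $w$ depends only on $y$ and $\int Aw\,d\mu=0$, then*

$$\|A\|+\sup_y\big|\mathbb E[B(X)|Y=y]\big|\lesssim\big(L^{(t-\alpha)/d}+\log 2L\big)\varepsilon_1+\varepsilon_2 .$$

Part (ii) concerns the part of the error that survives fractional weighting. For this part, the degree of ill-posedness drops from $t$ to $t-\alpha$.

## 3 The Estimators and their Asymptotic Properties

We define the estimators in Subsection 3.1, show that they are rate optimal in Subsection 3.2, and turn to confidence intervals in Subsection 3.3.

### 3.1 Estimation

Split the sample into a fixed number of equal folds. Each step below uses a new fold, and $\mathbb P_n$ denotes the average over it. By *partition regression* we mean least squares on piecewise polynomials of degree at most $s$ over congruent cubes. For a discrete regressor the cells are its support points.

Given estimated weights $\hat\omega(y,x)\asymp1$, let $\hat g$ be the partition regression of $Y$ on $X$ with weights $D\hat\omega(Y,X)$ and $J^d$ cubes, clipped to $[0,1]$. Lemma B.1 gives

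$$\mathbb E\|\hat g-g\|^2\lesssim \frac{J^d}{n}+J^{-2\alpha}+\mathbb E\inf_{F=F(x)}\|\pi\hat\omega-F\|^2 . \tag{3.1}$$

The infimum expresses the FPW cancellation. Unless stated otherwise, $J=\lceil n^{1/(2\alpha+d)}\rceil$.

**Weights for a general link.** Take $L=M=\lceil n^{d/(2s+2t+d)}\rceil$ and $\lambda=1$. Set $\hat\omega=1/\hat\pi$, where

$$\hat\pi\in\operatorname*{argmin}_{\tilde\pi\in\Pi_G}\big|\mathbb P_n[\Psi(D/\tilde\pi-1)]\big| . \tag{3.2}$$

The minimum exists because $\Pi_G$ is compact in the supremum norm.

**Weights for the exponential link.** Write $\pi(y,x)=(1+v_*(y))/u_*(x)$ with $\int v_*\,d\mu=0$. Equation (1.1) becomes linear:

$$\mathbb E[Du_*(X)-v_*(Y)\,|\,Y,W]=1 .$$

Let $\mathbb H$ be the Hilbert space of pairs $h=(u,v)\in H^s([0,1]^d)\times H^s([0,1])$ with $\int v\,d\mu=0$. Put $h(O)=Du(X)-v(Y)$ and $Th=\mathbb E[\Psi h(O)]$. Choose

$$L=\lceil n^{d/(2s+2t)}\rceil,\qquad M=\lceil n^{1/(2s+1)}\rceil,\qquad\lambda=M^{-1/2}.$$

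1. Compute the sample analogue $\hat T$ of $T$ on an initial fold, and set $h_0=0$.
2. For $j=1,\dots,m$, use a new fold to compute
$$h_j=\operatorname*{argmin}_{h\in\mathbb H}\ n\big|\hat T(h-h_{j-1})+\mathbb P_n[\Psi\{h_{j-1}(O)-1\}]\big|^2+\|h\|_{\mathbb H}^2 .$$
The number $m$ depends only on $(s,t,d)$ and is specified in the proof.
3. Let $\hat u$ be the first component of $h_m$. Let $1+\hat v$ be the partition regression of $D\hat u(X)$ on $Y$ with $M$ cells, clipped to $[\min G/\max G,\ \max G/\min G]$. Set $\hat\omega=1/(1+\hat v)$.

Step 2 deliberately undersmooths $\hat u$, and the fresh folds remove the bias caused by estimating $T$. Related uses of iteration and sample splitting appear in Bennett et al. (2023) and Newey and Robins (2018).

### 3.2 Rate of Convergence

Let $\mathcal P_t(G)$ be the class of models satisfying Assumptions 1–3. For any class $\mathcal P$ define the minimax risk

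$$\mathcal R_n(\mathcal P)=\inf_{\tilde g}\sup_{P\in\mathcal P}\big(\mathbb E_P\|\tilde g-g\|^2\big)^{1/2}.$$

**Theorem 3.1.** *(i) If $G$ is exponential, then*

$$\mathcal R_n(\mathcal P_t(G))\asymp n^{-\frac{\alpha}{2\alpha+d}}+n^{-\frac{\alpha+s}{2s+2t}}.$$

*(ii) For every other link,*

$$\mathcal R_n(\mathcal P_t(G))\asymp n^{-\frac{\alpha}{2\alpha+d}}+n^{-\frac{s}{2s+2t+d}}.$$

*The estimators of Subsection 3.1 attain these rates. The lower bounds remain valid if $K$ is any known operator satisfying Assumption 3 and (2.1).*

Comparing exponents shows exactly when missingness leaves the rate unchanged.

**Corollary 3.2.** *The complete-data rate is attainable over $\mathcal P_t(G)$ if and only if*

$$t\le\frac{d(s-\alpha)}{2\alpha}+(\alpha+d)\,\mathbb 1\{G\text{ is exponential}\}. \tag{3.3}$$

For instance, let $d=1$, $\alpha=s=2$ and $t=2$, the degree associated with Laplace measurement error. The rate is $n^{-2/5}$ under multiplicative selection and $n^{-2/9}$ under logit or probit selection. The lower bound in (ii) carries over to larger models, such as those with an unknown link or unrestricted selection.

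The slow rate also occurs at a single fixed distribution.

**Theorem 3.3.** *Let $G$ be non-exponential and let $K$ be as in Example 2.1. For every sequence of estimators $\tilde g_n$ there is a model $P\in\mathcal P_t(G)$ with this $K$, and with $\pi$ and $g$ in $C^s$, such that*

$$\|\tilde g_n-g\|\ne O_P(n^{-r})\qquad\text{for every }r>\frac{s}{2s+2t+d}.$$

**Remark 3.1 (Relation to the rate theorem of BH).** Take $\alpha=s$. The models behind Theorem 3.3 satisfy exclusion, positivity and the Hölder conditions of BH, with common bounds. They also satisfy completeness, and hence partial completeness. Theorem 3.1 in the arXiv version of BH would give $\|\hat g-g\|=O_P(n^{-s/(2s+d)})$ at each of them, which no estimator achieves. The gap in their proof lies in the bound for the term $I$. The centered empirical process is controlled there, but its mean, which carries the first-step error, is omitted. Their theorem does not assume $X\perp Y\,|\,W$, and our lower bounds do not address that submodel.

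### 3.3 Pointwise Inference

Under multiplicative selection and (3.3), the estimation of the weights can be ignored when forming confidence intervals. Let $\hat\sigma(x)$ be the usual heteroskedasticity-robust standard error of the final weighted regression, computed as if $\hat\omega$ were known.

**Theorem 3.4.** *Let $G$ be exponential, let (3.3) hold, and let $P\in\mathcal P_t(G)$. If $Jn^{-1/(2\alpha+d)}\to\infty$ and $J^d/n\to0$, then for every $x$,*

$$\{\hat g(x)-g(x)\}/\hat\sigma(x)\xrightarrow{d}\mathcal N(0,1).$$

The undersmoothing condition on $J$ is the same as with complete data.

## 4 The Gaussian Copula Instrument

Up to a monotone transformation, the instrument in the simulations of BH is

$$W=\rho\,\Phi^{-1}(X)+\sqrt{1-\rho^2}\,Z,\qquad Z\sim\mathcal N(0,1)\text{ independent of }(Y,X),$$

where $d=1$ and $0<\rho<1$. For uniform $X$ its singular values are $\rho^j$, so the problem is severely ill-posed for every $\rho$. Let $\mathcal G_\rho(G)$ be the class of models with this instrument that satisfy Assumptions 1–2. We take $Y$ to be discrete, as in both empirical applications of BH.

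**Theorem 4.1.** *There are constants $c,C>0$, independent of $\rho$, such that the following holds for every fixed $\rho\in(0,1)$.*

*(i) If $G$ is exponential, then*

$$n^{-\frac{\alpha}{2\alpha+1}}+n^{-\frac{C}{\log(1/\rho)}}\lesssim\mathcal R_n(\mathcal G_\rho(G))\lesssim n^{-\frac{\alpha}{2\alpha+1}}+n^{-\frac{c}{\log(1/\rho)}}.$$

*The upper bound is attained without knowledge of $\rho$.*

*(ii) For every other link, $\mathcal R_n(\mathcal G_\rho(G))\gtrsim(\log n)^{-2s-1/2}$.*

Under multiplicative selection, the complete-data rate is therefore attainable for $\rho$ near one and unattainable for $\rho$ near zero. The explanation is the same as for Theorem 2.1. Extreme values of $W$ locate $X$ near an endpoint, and the FPW learned there is valid everywhere. Other links require $b$ in the interior, where the instrument has only logarithmic resolution.

## 5 Conclusion

Fractional weighting can remove the effect of the inverse problem on the rate, even under severe ill-posedness. Within generalized additive selection, the benefit of the cancellation is confined to the exponential link, and under mild ill-posedness it is worth exactly $\alpha+d$ degrees. The choice of link can thus decide whether $g$ is identified and whether it can be estimated at a polynomial rate. We have not treated the case $s<\alpha$ or data-driven tuning, and we have not located the critical correlation in Theorem 4.1.

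## A Appendix

Constants in $\lesssim$ depend only on the fixed parameters of the class. We use the following standard facts. The space $H^s$ is an algebra, embeds in $C^{1/2}$, and is stable under composition with smooth functions. It satisfies $\|F\|_\infty\lesssim\|F\|^{1-d/(2s)}\|F\|_{H^s}^{d/(2s)}$. For $k\ge1$, let $S_k$ be the projection on sufficiently regular boundary-corrected wavelets of resolution of order $1/k$ (Cohen, Daubechies and Vial, 1993). Then

$$\begin{aligned}\|F-S_kF\|&\lesssim k^{-s}\|F\|_{H^s},&\|S_kF\|_{H^t}&\lesssim k^t\|F\|,\\ \|F-S_kF\|&\lesssim k^{-\alpha}\|F\|_{C^\alpha},&\|S_kF\|_{H^t}&\lesssim(k^{t-\alpha}+\log2k)\|F\|_{C^\alpha}.\end{aligned}$$

If two laws of $O$ have $\chi^2$ divergence $O(1/n)$, the two error probabilities of any test based on $n$ observations sum to at least a positive constant. We use this through the lemmas of Le Cam and Assouad (Tsybakov, 2009, Chapter 2).

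**Two families of models.** The negative results rest on two constructions.

*Family I, for non-exponential $G$.* Choose an interior point $z_0$ of $I$ with $(\log G)''(z_0)\ne0$, and let $a(y)=z_0+c_0y$ with $c_0>0$ small. For $b$ with small $H^s$ and $C^\alpha$ norms, put

$$\pi_b=G(a+b),\qquad f_b=Z_b/\pi_b,$$

where $Z_b$ is a normalizing constant. Assumptions 1–2 hold. The complete-case density $\pi_bf_b=Z_b$ depends only on the distribution of $b$ under Lebesgue measure.

The regression function is $g_b(x)=\bar g(b(x))$, where $\bar g(z)$ is the mean of the $\mu$-density proportional to $1/G(a(y)+z)$. Under that density,

$$\bar g'(z)=-\operatorname{Cov}\big(Y,(\log G)'(a(Y)+z)\big).$$

This is bounded away from zero for small $z$, because $(\log G)'$ is strictly monotone near $z_0$. Hence

$$|g_b-g_{\tilde b}|\gtrsim|b-\tilde b|\quad\text{pointwise}. \tag{A.1}$$

*Family II, for exponential $G$.* Let $\|m_1\|_{C^\alpha}$, $\|m_2\|_{H^s}$ and $\theta>0$ be small. Suppose that $m_1$, $m_2$ and $m_1m_2-\theta$ are orthogonal to a space $\mathcal V\subset L^2([0,1]^d)$ containing the constants. Let $\bar y=y-\int y\,d\mu$, let $\pi_0$ be a constant in the interior of $G(I)$, and put

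$$f_0=1+\bar ym_1,\qquad f_1=f_0\,\frac{1+m_2}{1+\theta\bar y},\qquad\pi_1=\pi_0\,\frac{1+\theta\bar y}{1+m_2}.$$

Then $\pi_1f_1=\pi_0f_0$ and

$$f_1-f_0=\frac{m_2+\bar y\,(m_1m_2-\theta)-\theta\bar y^2m_1}{1+\theta\bar y}.$$

In particular, $f_1$ is a density. The factor $1+m_2$ cancels from $f_1(y|x)$, and both models satisfy Assumptions 1–2. Moreover,

$$g_1-g_0=\frac{\operatorname{Cov}_0\big(Y,(1+\theta\bar Y)^{-1}\,\big|\,X\big)}{\mathbb E_0[(1+\theta\bar Y)^{-1}|X]}.$$

It follows that

$$(f_1-f_0)(y,\cdot)\perp\mathcal V,\qquad\|f_1-f_0\|\lesssim\|m_2\|+\theta,\qquad|g_1-g_0|\gtrsim\theta. \tag{A.2}$$

To construct $m_1$ and $m_2$, start from a finite-dimensional space $\mathcal V_0$ of real analytic functions on the open cube. Take nonzero smooth bumps $\vartheta_1,\vartheta_2,\vartheta_3\ge0$ with compact supports in disjoint open sets $U_1,U_2,U_3$. Take a smooth $\vartheta_0$ supported in $U_1$ and equal to one on the support of $\vartheta_1$. Define $R_jF=\vartheta_jp$, where $p\in\mathcal V_0$ is the unique solution of $F-\vartheta_jp\perp\mathcal V_0$. Put

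$$\zeta_1=R_11-R_2R_11,\qquad\zeta_2=\vartheta_0-R_3\vartheta_0. \tag{A.3}$$

Then $\zeta_1\zeta_2=R_11$. Hence $\zeta_1$, $\zeta_2$ and $\zeta_1\zeta_2-1$ are all orthogonal to $\mathcal V_0$.

**Proof of Theorem 2.1.** Let $G$ be exponential, and let $(f,\pi)$ and $(\tilde f,\tilde\pi)$ generate the same law of $O$. Then $\tilde f=f\pi/\tilde\pi$. Write $\pi/\tilde\pi=w(y)B(x)$ and $A=-1/w$.

The two laws of $(Y,W)$ agree. So, for almost every $y$, the image under $\iota$ of the signed measure $f(y,x)\{A(y)+B(x)\}dx$ has zero convolution with the law of $V$. Its Fourier transform vanishes near the origin. It is also entire, since the measure has compact support. The image measure is therefore zero.

Let $x_0$ be the maximizer of $\iota$. Integrate over $\{\iota>\iota(x_0)-\eta\}$ and let $\eta\downarrow0$. These sets have positive volume and shrink to $x_0$, so continuity of $B$ gives $A(y)=-B(x_0)$. Thus $w$ is constant, $\tilde f/f$ depends on $x$ alone, and $\tilde g=g$.

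Now let $G$ be non-exponential. Since $\iota$ is not constant, we may assume that $\partial_1\iota\neq0$ at some interior point. Near that point, $(\iota,x_2,\dots,x_d)$ are smooth coordinates in which Lebesgue measure has a smooth positive density. Replace the second coordinate by the integral of this density along it. The new coordinates preserve volume, and the first of them is still $\iota$.

Let $b$ be a small smooth bump in this chart, and let $\tilde b$ be a small translate of it along the second coordinate. Then $(\iota,b)$ and $(\iota,\tilde b)$ have the same joint distribution under Lebesgue measure. The corresponding members of Family I share the complete-case law and the law of $(Y,W)$, and hence the law of $O$. By (A.1), their regression functions differ. ∎

**Proof of Proposition 2.2.** Assumption 3(ii), and projection of $A$ on $\phi^M$, give

$$|\mathbb E[\delta F(X)]|\lesssim(\varepsilon+L^{-t/d}\|\delta\|)\,\|F\|_{H^t}, \tag{A.4}$$

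$$|\mathbb E[\delta A]|\lesssim(\varepsilon/\lambda)\|A\|+M^{-s}\|\mathbb E[\delta|Y]\|. \tag{A.5}$$

Put $k=c_1L^{1/d}$, with $c_1$ chosen below. If $k<1$, then $\varepsilon_1\gtrsim1$ and both claims are trivial.

(i) Center $A$ by moving a constant into $B$. Then $\|A\|+\|B\|\lesssim\|\delta\|$. Apply (A.4) to $S_kB$ and use (A.5) to obtain

$$\|\delta\|^2\lesssim\mathbb E[\delta(A+B)]\lesssim\big(\varepsilon k^t+c_1^t\|\delta\|+k^{-s}+\varepsilon_2\big)\|\delta\| .$$

The constant does not depend on $c_1$. For small $c_1$ the second term is absorbed on the left, which proves (i).

(ii) Let $r$ denote the right side of the claimed bound. For $F\in C^\alpha$, apply (A.4) to $S_kF$, bound the remainder by $k^{-\alpha}\|\delta\|\|F\|_{C^\alpha}$, and insert (i). This yields

$$|\mathbb E[\delta F(X)]|\lesssim r\|F\|_{C^\alpha}. \tag{A.6}$$

Let $Q$ be the law with density proportional to $w(y)f(y,x)$. It has the same conditional law of $X$ given $Y$ as $f$. Let $\ell_y(x)$ be the ratio of its joint density to the product of its marginals. Assumption 1 implies $\sup_y\|\ell_y\|_{C^\alpha}\lesssim1$. Therefore (A.6) gives

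$$|\mathbb E[B|Y=y]|=\big|\mathbb E_Q[(A+B)\ell_y(X)]-\mathbb E_Q[A\,\ell_y(X)]\big|\lesssim r+\|A\|. \tag{A.7}$$

In particular, $\|\mathbb E[\delta|Y]\|\lesssim r+\|A\|$.

Next let $F(x)=\mathbb E_Q[A|X=x]$, so that $\|F\|_{C^\alpha}\lesssim\|A\|$. Under $Q$, the difference $A-F$ is orthogonal to every function of $X$. The lower bound on $f$ and the centering of $A$ give

$$\|A\|^2\lesssim\mathbb E_Q[(A-F)^2]=\mathbb E_Q[(A+B)(A-F)].$$

By (A.5) and (A.6), the right side is at most a constant times $r\|A\|+r^2$. Hence $\|A\|\lesssim r$, and (A.7) finishes the proof. ∎

**Proof of Theorem 3.1: upper bounds.** For (ii), apply Proposition 2.2(i) to $\delta=\pi/\hat\pi-1$. By Lemma B.2 we may take $\varepsilon$ with $\mathbb E\varepsilon^2\lesssim L/n$. Thus

$$\mathbb E\|\pi\hat\omega-1\|^2\lesssim L^{1+2t/d}/n+L^{-2s/d}\lesssim n^{-2s/(2s+2t+d)},$$

and (3.1) applies. The proof of (i) has four steps.

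*Step 1: a norm adapted to the problem.* Define the Hilbert norm $\|h\|_n^2=n|Th|^2+\|h\|_{\mathbb H}^2$, and let $\|h\|_n\le1$. The function $\mathbb E[h(O)|Y,X,W]$ has the form (2.2), with

$$w=1+v_*,\qquad A=-v/(1+v_*),\qquad B=u/u_* .$$

Since $\int Aw\,d\mu=0$, we have $\|A\|+\|B\|\lesssim\|\delta\|$. Proposition 2.2 with $\varepsilon=n^{-1/2}$, followed by interpolation, gives

$$\begin{aligned}\|u\|+\|v\|&\lesssim a_n:=n^{-s/(2s+2t)}+n^{-s/(2s+1)},\\ \sup_x|u(x)|+\sup_y|v(y)|&\lesssim b_n:=a_n^{1-d/(2s)},\\ \sup_y|\mathbb E[Du(X)|Y=y]|&\lesssim r_n:=n^{-(\alpha+s)/(2s+2t)}+n^{-s/(2s+1)},\end{aligned} \tag{A.8}$$

where $y$ ranges over the support of $\mu$. Because $d<2s-1$, we have $d/2<s$ and $d/(4s)<s/(2s+1)$. So there is a $\gamma=\gamma(s,t,d)>0$ with $\sqrt L\,a_n+b_n\lesssim n^{-2\gamma}$.

*Step 2: the estimated operator.* We use the following form of the matrix Bernstein inequality. Let $S$ be a sum of independent centered $p\times q$ matrices of norm at most $R$, and suppose that $\|\mathbb ESS'\|$ and $\|\mathbb ES'S\|$ are at most $\sigma^2$. Then

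$$\mathbb P(\|S\|\ge z)\le8p\exp\Big(-\frac{z^2/2}{\sigma^2+Rz/3}\Big)\qquad\text{for }z\ge\sigma+R/3 .$$

This is Theorem 7.3.1 of Tropp (2015), with $\sigma^2I_p$ as the first variance bound. It does not involve $q$, so it extends by monotone convergence to operators on a separable Hilbert space.

Apply it to $\sqrt n(\hat T-T)$ on $(\mathbb H,\|\cdot\|_n)$. We have $|\Psi|^2\lesssim L$, $\mathbb E\Psi\Psi'\lesssim I$ and $\dim\Psi\lesssim n$. By (A.8) we may take $\sigma^2\lesssim b_n^2+La_n^2$ and $R\lesssim\sqrt{L/n}\,b_n$. Hence, outside an event of probability $O(1/n)$,

$$\sqrt n\,|(\hat T-T)h|\le n^{-\gamma}\|h\|_n\qquad\text{for all }h. \tag{A.9}$$

Clipping makes the exceptional event negligible. From now on we condition on an initial fold satisfying (A.9).

*Step 3: the iteration.* Let $\mathcal Th=(\sqrt n\,\hat Th,\,h)$. For large $n$, (A.9) gives $\|\mathcal Th\|\ge\|h\|_n/2$. The least squares inverse $\mathcal T^+$ therefore has norm at most $2$ as a map into $(\mathbb H,\|\cdot\|_n)$.

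Put $h_*=(u_*,v_*)$, $e_j=h_j-h_*$ and $\xi_j=\mathbb P_n[\Psi\{h_{j-1}(O)-1\}]-Te_{j-1}$. Given the earlier folds, $\xi_j$ has mean zero. The definition of $h_j$ reads

$$e_j=\mathcal T^+\big(\sqrt n(\hat T-T)e_{j-1}-\sqrt n\,\xi_j,\ -h_*\big).$$

Let $\Sigma_j$ be the supremum of $(\mathbb E\,\ell(e_j)^2)^{1/2}$ over linear functionals $\ell$ of dual norm at most one. For such an $\ell$, the functional $\ell\circ\mathcal T^+$ is represented by a pair $(c,z)$ of norm at most $2$. This pair does not depend on the later folds, and

$$\ell(e_j)=\sqrt n\,c'(\hat T-T)e_{j-1}-\sqrt n\,c'\xi_j-\langle z,h_*\rangle_{\mathbb H}.$$

By (A.9), the first term has root mean square at most $2n^{-\gamma}\Sigma_{j-1}$. The third term is bounded. For the second, let $O$ be independent of $e_{j-1}$. For fixed $O$, the functional $e\mapsto e(O)$ has dual norm $O(b_n)$. Hence

$$n\,\mathbb E(c'\xi_j)^2\lesssim\mathbb E\big[(c'\Psi)^2\{1+e_{j-1}(O)^2\}\big]\lesssim1+b_n^2\Sigma_{j-1}^2 .$$

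It follows that $\Sigma_j\lesssim1+n^{-\gamma}\Sigma_{j-1}$. Since $\Sigma_0=\|h_*\|_n\lesssim\sqrt n$, any fixed $m\ge1/(2\gamma)$ gives $\Sigma_m\lesssim1$.

*Step 4: the weights.* Combining $\Sigma_m\lesssim1$ with (A.8), we obtain

$$\sup_x\mathbb E\,\hat u(x)^2\lesssim1,\qquad\sup_y\mathbb E\Big(\mathbb E[D\hat u(X)\,|\,Y=y,\hat u]-1-v_*(y)\Big)^2\lesssim r_n^2 .$$

The function $1+v_*(y)=\pi(y,x)/\int\pi(\cdot,x)\,d\mu$ lies in the clipping interval. Lemma B.1 now yields

$$\mathbb E\|\hat v-v_*\|^2\lesssim M/n+M^{-2s}+r_n^2\lesssim r_n^2. \tag{A.10}$$

Finally, $\|\pi\hat\omega-1/u_*\|\lesssim\|\hat v-v_*\|$ and $s/(2s+1)\ge\alpha/(2\alpha+d)$. The claim follows from (3.1). ∎

**Proof of Theorem 3.1: lower bounds.** Fix $K$ satisfying Assumption 3 and (2.1), and fix an integer $r>t$. Divide $[0,1]^d$ into $k^d$ congruent cubes. Below, $c>0$ is a small constant.

*The second term in (i).* Use (A.3) with $\mathcal V_0$ the polynomials of degree less than $r$, and extend $\zeta_1$ and $\zeta_2$ periodically. In Family II take

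$$m_1(x)=ck^{-\alpha}\zeta_1(kx),\qquad m_2(x)=ck^{-s}\zeta_2(kx),\qquad\theta=c^2k^{-\alpha-s}.$$

The required norms are $O(c)$, and orthogonality holds on every cube. By (A.2) and Lemma B.3, $\chi^2\lesssim k^{-2s-2t}$. With $k=\lceil n^{1/(2s+2t)}\rceil$, Le Cam's lemma gives $\mathcal R_n\gtrsim\theta\asymp n^{-(\alpha+s)/(2s+2t)}$.

*The second term in (ii).* Take $\beta^0$ and $\beta^1$ from Lemma B.4. For $\tau\in\{0,1\}^{k^d}$, define

$$b_\tau(x)=ck^{-s}\beta^{\tau_j}(kx-j)\qquad\text{on the cube with lower corner }j/k. \tag{A.11}$$

The $H^s$ and $C^s$ norms of $b_\tau$ are $O(c)$. All $b_\tau$ have the same distribution, so the corresponding members of Family I share the complete-case density.

Changing one bit of $\tau$ changes $f$ on one cube, by $O(k^{-s})$. By Lemma B.4, this change is orthogonal to polynomials of degree less than $r$, for every $y$. Lemma B.3 gives $\chi^2\lesssim k^{-2s-2t-d}$. By (A.1), the squared distance between the two regression functions is at least a constant times $k^{-2s-d}$. With $k=\lceil n^{1/(2s+2t+d)}\rceil$, Assouad's lemma gives $\mathcal R_n\gtrsim k^{-s}$.

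*The first term.* Take $\pi$ constant and $f=1+\bar y\,b_\tau$, with $\alpha$ in place of $s$ in (A.11). Even with complete data, changing one bit gives $\chi^2\lesssim k^{-2\alpha-d}$. Assouad's lemma yields $\mathcal R_n\gtrsim n^{-\alpha/(2\alpha+d)}$. This argument applies to any $K$ and any link. ∎

**Proof of Theorem 3.3.** We follow the device of Antos, Györfi and Kohler (2000). For $l\ge1$, divide the slab $\{2^{-l}<x_1\le2^{1-l}\}$ into cubes of side $1/k_l$, where $k_l=2^{l^2}$. On this slab define $b_\tau$ as in (A.11), with $k=k_l$ and with $c$ replaced by $c2^{-l}$. The $H^s$ and $C^s$ norms are summable over $l$. Thus every infinite sequence $\tau$ defines a member $P_\tau$ of Family I.

Let the bits of $\tau$ be independent and uniform, and put $n_l=\lfloor k_l^{2s+2t+d}\rfloor$. On each cube of slab $l$, guess the bit whose regression function is closer to $\tilde g_{n_l}$. Changing that bit gives $\chi^2\lesssim1/n_l$. So each guess is wrong with probability at least some $c_2>0$ that does not depend on $l$.

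With probability at least $c_2/2$, at least a fraction $c_2/2$ of the guesses is therefore wrong. On that event, $\|\tilde g_{n_l}-g\|^2\ge c_38^{-l}k_l^{-2s}$ for a constant $c_3>0$. By the reverse Fatou lemma, some $\tau$ satisfies

$$\limsup_l P_\tau\big(\|\tilde g_{n_l}-g\|^2\ge c_38^{-l}k_l^{-2s}\big)>0 .$$

Since $8^{-l}=n_l^{-o(1)}$, the result follows. ∎

**Proof of Theorem 3.4.** Condition on $\hat\omega$. Let $p$ be an orthonormal polynomial basis on the cell containing $x$, so that $|p(x)|^2\asymp J^d$. Put $\omega=D\hat\omega$, $U=Y-g(X)$, $\Gamma=\mathbb E[\omega pp']$ and $\Omega=\mathbb E[\omega^2U^2pp']$. The eigenvalues of $\Gamma$ and $\Omega$ are of order one, and their sample versions are consistent because $J^d/n\to0$.

Uniformly in $X$, we have $|\mathbb E[\omega U|X]|\lesssim\|\hat v-v_*\|$. Before clipping, therefore,

$$\hat g(x)-g(x)=p(x)'\hat\Gamma^{-1}(\mathbb P_n-\mathbb E)[\omega pU]+O_P\big(J^{-\alpha}+\|\hat v-v_*\|\big).$$

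By (A.10), (3.3) and undersmoothing, the remainder is $o_P(\sqrt{J^d/n})$. Replace $\hat\Gamma$ by $\Gamma$ in the leading term. The result has variance asymptotic to $p(x)'\Gamma^{-1}\Omega\Gamma^{-1}p(x)$ divided by the fold size, which is of order $J^d/n$. Its summands are $O(J^d/n)$, so Lindeberg's condition holds.

The same expansion shows that $\hat g-g\to0$ in probability uniformly on the cell. Hence $\hat\sigma^2(x)$ is ratio consistent. Clipping is asymptotically inactive, since $g$ is bounded away from $0$ and $1$. ∎

**Proof of Theorem 4.1.** Let $H_i$ be the orthonormal Hermite polynomials and put $\bar H_i=H_i\circ\Phi^{-1}$. The $\bar H_i$ form an orthonormal basis of $L^2[0,1]$, and $KH_i=\rho^i\bar H_i$. Let $Q_N$ be the projection on $\bar H_0,\dots,\bar H_N$, and put $\ell=\log(1/\rho)$.

*Upper bound in (i).* Use (3.2) with

$$\Psi=\big(\mathbb 1\{Y=y\}H_i(W)\big)_{y,\ 0\le i\le\log^2n},$$

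and set $\hat\omega=1/\hat\pi$. Write $\pi/\hat\pi=w(y)B(x)$, $A=-1/w$ and $\Delta_y(x)=f(y,x)\{A(y)+B(x)\}$. By Lemma B.2,

$$\sum_{i\le\log^2n}\rho^{2i}\langle\Delta_y,\bar H_i\rangle^2\lesssim\varepsilon^2,\qquad\text{where }\mathbb E\varepsilon^2\lesssim(\log n)^2/n .$$

Thus, for $N\le\log^2n$ and $F\in L^2$,

$$|\langle\Delta_y,F\rangle|\lesssim\varepsilon\rho^{-N}\|F\|+\|F-Q_NF\| .$$

Put $\bar\alpha=\alpha+1/2$. Take $\kappa$ from Lemma B.5, with $\eta$ a negative power of $n$ and with $\nu$ fixed below. Take $N=\lceil C_1\log(1/\eta)\rceil$, where $C_1$ does not depend on $\rho$ and is so large that $\eta^{-2}\rho_1^N\le\eta^{\bar\alpha}$. Then

$$\bar\varepsilon:=\max_{y,\ 0\le j\le\alpha}|\langle\Delta_y,x^j\kappa\rangle|\lesssim\varepsilon\,\eta^{-1/(2-\nu)-C_1\ell}+\eta^{\bar\alpha}.$$

The function $B$ is bounded in $C^{1/2}$. The case $j=0$ therefore gives $|A(y)+B(0)|\lesssim\bar\varepsilon+\int x^{1/2}\kappa$, and so

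$$|\Delta_y(x)|\lesssim\bar\varepsilon+\int x^{1/2}\kappa+x^{1/2}.$$

For two outcome values $y$ and $y'$,

$$\{A(y)-A(y')\}f(y,x)=\Delta_y(x)-\frac{f(y|x)}{f(y'|x)}\,\Delta_{y'}(x).$$

The ratio differs from its Taylor polynomial at zero by $O(x^\alpha)$. Integrate against $\kappa$ and use Hölder's inequality to get

$$|A(y)-A(y')|\lesssim\bar\varepsilon+\int x^\alpha|\Delta_{y'}|\kappa\lesssim\bar\varepsilon+\int x^{\bar\alpha}\kappa\lesssim\varepsilon\,\eta^{-1/(2-\nu)-C_1\ell}+\eta^{\alpha_\nu},$$

where $\alpha_\nu=\bar\alpha-\bar\alpha^2\nu$. Choose $\eta$ to balance the two terms at $\varepsilon=n^{-1/2}$. The oscillation of $A$ then has root mean square $O(n^{-E}\log n)$, where

$$E=\frac{\alpha_\nu}{2\alpha_\nu+2/(2-\nu)+2C_1\ell}.$$

At $\nu=\ell=0$ this equals $\bar\alpha/(2\bar\alpha+1)$, which exceeds $\alpha/(2\alpha+1)$. Fix a small $\nu$, and then $\ell_0>0$, such that $E>\alpha/(2\alpha+1)$ for $\ell\le\ell_0$. For $\ell>\ell_0$ we have $E>c/\ell$ with a suitable $c>0$. Since $\pi\hat\omega=-B/A$, inequality (3.1) gives the upper bound.

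*Lower bound in (i).* The complete-data term was obtained above. For the other term, work with the variable $z=\Phi^{-1}(x)/\sqrt N$. Use (A.3) with $\mathcal V_0$ the polynomials in $z$ of degree at most $N$, with $U_j=\{j-1<z<j\}$, and with bumps that are fixed functions of $z$. We claim that $\zeta_1$, $\zeta_2$ and their $x$-derivatives up to order $\lceil s\rceil$ are bounded by $e^{O(N)}$.

Let $p\in\mathcal V_0$. The density of $z$ is at least $e^{-O(N)}$ on $[0,3]$. Expanding $p$ in Legendre polynomials on an interval where $\vartheta_j$ is bounded below shows that its monomial coefficients are at most $e^{O(N)}(\int\vartheta_jp^2dx)^{1/2}$. Since $\int z^{2i}dx\le1$ for $i\le N$, the same bound holds for $\|p\|$.

If $R_jF=\vartheta_jp$, then $\int\vartheta_jp^2=\int Fp\le\|F\|\|p\|$. So the coefficients of $p$ are at most $e^{O(N)}\|F\|$. Derivatives of $\Phi^{-1}$ of fixed order are also bounded by $e^{O(N)}$ where $0\le z\le3$. This proves the claim.

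In Family II, take $m_j=e^{-CN}\zeta_j$ and $\theta=e^{-2CN}$, with $C$ large and independent of $\rho$. Then $(f_1-f_0)(y,\cdot)$ is orthogonal to $\bar H_0,\dots,\bar H_N$, so (B.1) gives $\chi^2\lesssim\rho^{2N}$. The choice $N=\lceil(\log n)/(2\ell)\rceil$ yields $\mathcal R_n\gtrsim\theta\gtrsim n^{-C/\ell}$.

*Part (ii).* Suppose that $\int K(q^2)\,d\mu\,dx\le1$. Apply the Cauchy–Schwarz inequality to the Gaussian kernel. It shows that $Kq(y,\cdot)$ extends analytically, with a uniform bound, to a fixed complex disc around $1/2$. On the concentric interval of half the radius, it is within $O(2^{-r})$ of a polynomial of degree less than $r$.

Take $\beta^0$ and $\beta^1$ from Lemma B.4, supported in this interval, and use Family I with $b_\tau=cr^{-2s}\beta^\tau$ for $\tau\in\{0,1\}$. The required norms are $O(c)$. By (B.1), $\chi^2\lesssim4^{-r}$. By (A.1), $\|g_{b_1}-g_{b_0}\|\gtrsim r^{-2s-1/2}$. Take $r=\lceil\log n\rceil$ and apply Le Cam's lemma. ∎

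## B Technical Assertions

**Lemma B.1.** *Let the regressor $S$ be $X$ or $Y$. Let the weight satisfy $0\le\omega\lesssim1$ and $\mathbb E[\omega|S]\gtrsim1$. Let $F$ take values in a fixed bounded interval, and let $F_N$ be its projection on the piecewise polynomials over $N$ cells. Let $\hat F$ be the weighted partition regression of a response $R$ on $S$, clipped to that interval. Then*

$$\mathbb E\|\hat F-F\|^2\lesssim(1+\mathbb ER^2)\frac Nn+\|F-F_N\|^2+\big\|\mathbb E[\omega\{R-F(S)\}|S]\big\|^2 .$$

*Proof.* On one cell, let $p$ be an orthonormal basis, so that $|p|^2\lesssim N$. The matrix $\Gamma=\mathbb E[\omega pp']$ is bounded below, and $\mathbb E\|\hat\Gamma-\Gamma\|^2\lesssim N/n$. Hence $\|\hat\Gamma^{-1}\|\lesssim1$ outside an event of probability $O(N/n)$. On that event the cell contributes $O(1/N)$ to the loss, so these events contribute $O(N/n)$ in total.

Otherwise, the distance on the cell between the unclipped fit and $F_N$ is at most a constant times $|\mathbb P_n[\omega p(R-F_N)]|$. Over all cells, the variances of these vectors sum to $O((1+\mathbb ER^2)N/n)$. By Bessel's inequality, their squared means sum to $O(\|\mathbb E[\omega(R-F_N)|S]\|^2)$. Clipping does not increase the distance to $F$. ∎

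Inequality (3.1) follows because $\mathbb E[D\hat\omega\{Y-g(X)\}|X]=\operatorname{Cov}(\pi\hat\omega,Y|X)$.

**Lemma B.2.** *For any vector of instruments $\Psi$, let $\hat\pi$ solve (3.2). Put $\varepsilon=|\mathbb E[\Psi(\pi/\hat\pi-1)\,|\,\hat\pi]|$, where the expectation is over a new observation. Then $\mathbb E\varepsilon^2\lesssim\mathbb E|\Psi|^2/n$.*

*Proof.* Comparing $\hat\pi$ with $\pi$ gives

$$\varepsilon\le2\sup_{\tilde\pi\in\Pi_G}\big|(\mathbb P_n-\mathbb E)[\Psi(D/\tilde\pi-1)]\big| .$$

The functions $1/\tilde\pi$ are bounded in $H^s([0,1]^{d+1})$. Since $s>(d+1)/2$, this space has a bounded reproducing kernel $k$. The supremum is at most a constant times

$$\big\|(\mathbb P_n-\mathbb E)[D\Psi\otimes k_{(Y,X)}]\big\|_{\mathrm{HS}}+\big|(\mathbb P_n-\mathbb E)\Psi\big| .$$

Both terms have second moment $O(\mathbb E|\Psi|^2/n)$. ∎

**Lemma B.3.** *Let two models satisfy Assumptions 1–2, share $K$, and have $\tilde\pi\tilde f=\pi f$. Then their laws of $O$ satisfy*

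$$\chi^2\lesssim\sup\Big\{\Big(\int(\tilde f-f)Kq\,d\mu\,dx\Big)^2:\ q\text{ bounded},\ \int K(q^2)\,d\mu\,dx\le1\Big\}. \tag{B.1}$$

*Suppose in addition that (2.1) holds, and that each $(\tilde f-f)(y,\cdot)$ is orthogonal to the piecewise polynomials of degree less than $r$ on $k^d$ congruent cubes, where $r>t$. Then $\chi^2\lesssim k^{-2t}\|\tilde f-f\|^2$.*

*Proof.* The laws agree on $\{D=1\}$. The two expectations of $(1-D)q(Y,W)$ differ by $\int(\tilde f-f)Kq$. Also,

$$\mathbb E[(1-D)q^2]=\int(1-\pi)fK(q^2)\gtrsim\int K(q^2).$$

The variational formula for $\chi^2$ gives (B.1). By the Bramble–Hilbert lemma, $Kq(y,\cdot)$ is within $O(k^{-t}\|Kq(y,\cdot)\|_{H^t})$ of a piecewise polynomial. The second claim follows from (2.1) and the Cauchy–Schwarz inequality. ∎

**Lemma B.4.** *Fix a ball around the center of $[0,1]^d$ that lies in the open cube. For every $r\ge1$ there are smooth functions $\beta^0,\beta^1$ supported in this ball with the following properties.*

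*(i) Their derivatives of order $j$ are $O(r^{2j})$, and $\|\beta^1-\beta^0\|^2\asymp r^{1-2d}$.*

*(ii) For every bounded measurable $F$, the function $F(\beta^1)-F(\beta^0)$ is orthogonal to all polynomials of degree less than $r$.*

*Proof.* For $\tau\in\{0,1\}$, let $z_1^\tau,\dots,z_r^\tau$ be the points at which the Chebyshev polynomial of degree $r$ equals $(-1)^\tau/2$. By Newton's identities, their power sums of order less than $r$ do not depend on $\tau$. Writing the points as cosines shows that all $2r$ of them lie in $(-1,1)$ and are separated by a constant times $r^{-2}$.

Rescale them by a fixed factor and place them on the line through the center in the first coordinate direction. This gives points $x_i^\tau$. Put $\beta^\tau=\sum_i\vartheta(\cdot-x_i^\tau)$, where $\vartheta$ is a fixed bump rescaled to a radius of order $r^{-2}$, small enough that all supports are disjoint. Then (i) holds.

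For (ii), note that for any polynomial $p$,

$$\int\{F(\beta^1)-F(\beta^0)\}\,p=\int\{F(\vartheta(u))-F(0)\}\sum_i\{p(u+x_i^1)-p(u+x_i^0)\}\,du .$$

The sum vanishes when $p$ has degree less than $r$. ∎

**Lemma B.5.** *Fix $\nu\in(0,1/2)$ and let $\bar\alpha=\alpha+1/2$. There is a $\rho_1\in(0,1)$ with the following property. For every $\eta\in(0,1)$ there is a probability density $\kappa$ on $[0,1]$ such that*

$$\int x^{\bar\alpha}\kappa\le\eta^{\bar\alpha-\bar\alpha^2\nu},\qquad\|\kappa\|\lesssim\eta^{-1/(2-\nu)},\qquad\|x^j\kappa-Q_N(x^j\kappa)\|\lesssim\eta^{-2}\rho_1^N$$

*for all $N$ and all integers $0\le j\le\alpha$.*

*Proof.* Write $\eta=e^{-u^2/2}$ with $u>0$. Let $\kappa$ be the density of $\Phi(-u+\sqrt\nu Z)$, where $Z$ is standard normal. Then

$$\kappa(\Phi(z))=\nu^{-1/2}\exp\{z^2/2-(z+u)^2/(2\nu)\}.$$

The first bound follows from $\Phi(z)\le e^{uz+u^2/2}$. A Gaussian integral gives $\|\kappa\|^2=\{\nu(2-\nu)\}^{-1/2}e^{u^2/(2-\nu)}$, which is the second.

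For the third, let $F(z)=\Phi(z)^j\kappa(\Phi(z))$, extended to an entire function by the displayed formula. We have $\sup\kappa=\nu^{-1/2}\eta^{-1/(1-\nu)}$, and $|\Phi(z+iy)|\le1+|y|e^{y^2/2}$ for real $z$ and $y$. Hence $|F(z+iy)|\lesssim\eta^{-2}e^{C_2y^2}$, where $C_2$ depends only on $\alpha$ and $\nu$.

Choose $\rho_1<1$ such that $\sigma^2=1-\rho_1^2$ satisfies $C_2\sigma^2/\rho_1^2<1/2$. Define

$$q(w)=\mathbb E\,F\big((w+i\sigma Z)/\rho_1\big).$$

Then $|q|\lesssim\eta^{-2}$. Let $Z'$ be an independent standard normal variable. Rotation invariance and the mean value property give

$$\mathbb E\,q(\rho_1z+\sigma Z')=\mathbb E\,F\big(z+\sigma(Z'+iZ)/\rho_1\big)=F(z).$$

So the $l$th Hermite coefficient of $F$ is $\rho_1^l$ times that of $q$, which proves the third bound. ∎
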